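# A SHORT PROOF OF THE SUPPORT THEOREM FOR DIFFERENCE-SEEKING GENERATIVE ADVERSARIAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unseen data, which lie outside the training distribution, can be produced by the difference-seeking generative adversarial network (DSGAN) of Sung et al. (2020). Its main guarantee is that an optimal generator is supported in the difference between the supports of two given densities, $p_{\bar d}$ and $p_d$. In this paper, we prove this theorem by one comparison. From any generator, we build a second one whose "fake" density is at least as close to $p_{\bar d}$ at every point. The construction takes a maximum, a minimum, and a weighted average. It needs no formula for the optimal generator, no optimality conditions, and no convexity of the loss.

## 1 INTRODUCTION

Unseen data are useful in semi-supervised learning and novelty detection, but a generative adversarial network (GAN, Goodfellow et al. (2014)) is designed to imitate the data it has seen. Sung et al. (2020) therefore changed the game. In their DSGAN, the discriminator separates a chosen density $p_{\bar d}$ from a mixture of the generator density $p_g$ and the training density $p_d$. Their main theorem states that, if $p_d$ has enough weight in the mixture, then an optimal generator stays inside the support of $p_{\bar d}$ and avoids that of $p_d$.

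We know of two earlier routes to this theorem. The original one compares the marginal cost of generator mass across several regions. The other solves the minimization completely, as Tolstikhin et al. (2017) did in their work on boosting. However, the theorem only requires that a generator with misplaced mass can be improved, and an improvement is easy to write down.

Our contributions are as follows:

(1) We give a short, self-contained proof of the theorem. A single pointwise bound on $p_g$ yields both halves of the support inclusion.

(2) We show that the same proof covers discontinuous densities and other losses, including nonconvex ones.

## 2 PROPOSED METHOD

### 2.1 Formulation

All densities are probability densities on $\mathbb R^N$, and $\mathrm{Supp}(p)=\{x:p(x)>0\}$. We fix $\alpha\in[0,1)$. This meaning of support and the exclusion of $\alpha=1$ are implicit in the original proof, and the theorem is false without them (see Appendix B).

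A generator $G$ with density $p_g$ has the *mixture*

$$p^*=(1-\alpha)p_g+\alpha p_d .$$

For a measurable discriminator $D:\mathbb R^N\to[0,1]$, the DSGAN objective and the generator's cost are

$$V(G,D)=\int \big[\,p_{\bar d}\log D+p^*\log(1-D)\,\big]\,dx,\qquad C(G)=\max_D V(G,D). \tag{1}$$

A logarithmic term with a zero coefficient is taken to be zero. The word "between" includes the endpoints.

### 2.2 Case Study on Improving a Generator

The generator would like $p^*$ to equal $p_{\bar d}$, but no mixture can go below $\alpha p_d$. At each point, the closest allowed value is thus $U=\max(p_{\bar d},\alpha p_d)$. The function $U$ has mass at least one, whereas $L=\min(p^*,U)$ has mass at most one. A weighted average $r$ of the two has mass exactly one and serves as the new mixture.

Table 1 shows a three-point analogue. Every entry of $p^*$ moves toward $p_{\bar d}$ without passing it, and the generator loses all its mass at the seen point $x_1$.

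Table 1: The construction for $\alpha=0.5$, $p_d=(1,0,0)$, and $p_g=(0.4,0.6,0)$.

| | $x_1$ | $x_2$ | $x_3$ | Mass |
|---|---|---|---|---|
| $p_{\bar d}$ | 0.2 | 0.4 | 0.4 | 1 |
| $p^*$ | 0.7 | 0.3 | 0 | 1 |
| $U$ | 0.5 | 0.4 | 0.4 | 1.3 |
| $L$ | 0.5 | 0.3 | 0 | 0.8 |
| $r=0.6L+0.4U$ | 0.5 | 0.34 | 0.16 | 1 |

## 3 THEORETICAL RESULTS

We work in the infinite-capacity setting of Sung et al. (2020). Specifically, every measurable $D$ is available, and every continuous density is the density of some generator. The second assertion below is their Theorem 1.

**Theorem 1.** *Let $p_d$, $p_{\bar d}$, and $p_g$ be continuous, and let $G$ be a global minimizer of $C$. Then*

$$(1-\alpha)p_g(x)\le\max\big(p_{\bar d}(x)-\alpha p_d(x),\,0\big)\quad\text{for every }x. \tag{2}$$

*In particular, if $\alpha p_d\ge p_{\bar d}$ on $\mathrm{Supp}(p_d)$, then*

$$\mathrm{Supp}(p_g)\subseteq\mathrm{Supp}(p_{\bar d})-\mathrm{Supp}(p_d).$$

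*Proof.* The complete proof is in Appendix A. □

In words, an optimal generator puts mass only where $\alpha p_d$ falls short of $p_{\bar d}$, and it never overfills the gap.

## 4 APPLICATIONS

**Exact recovery.** If $\alpha p_d\le p_{\bar d}$ everywhere, then (2) reads $p^*\le p_{\bar d}$. Both sides are continuous with mass one, so they are equal. Hence a minimizer has $p_g=(p_{\bar d}-\alpha p_d)/(1-\alpha)$, which is the target of the DSGAN.

**Discontinuous densities.** Suppose that continuity is dropped and the generator can realize every density. The same comparison shows that $\{p^*>U\}$ has measure zero. Thus, Theorem 1 holds up to a null set.

**Other losses.** The comparison uses only the monotonicity in Proposition 1 (Appendix A) and the finiteness of the cost. Therefore, Theorem 1 holds for any finite-cost minimizer of $\int\psi(p_{\bar d},p^*)\,dx$, where $\psi\ge0$ is continuous and has the same monotonicity. Examples are $\psi(a,b)=(a-b)^2$ and the nonconvex $\psi(a,b)=|a-b|^{1/2}$.

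## 5 RELATED WORKS ABOUT OPTIMAL GENERATORS

Goodfellow et al. (2014) computed the optimal discriminator and expressed the resulting cost through the Jensen–Shannon divergence. Eq. (3) below is their calculation, which we repeat for completeness.

Sung et al. (2020) argued in two stages. They first excluded generator mass where $p_{\bar d}=0$. They then compared the derivative of the integrand with $\log\frac12$ on two further regions, and checked that the cheaper region has room for all the mass. The idea of moving mass to a cheaper place is theirs, and the sign test in Proposition 1 is their threshold after normalization. However, they did not construct the improved generator. Our construction replaces both stages, and it stays within the continuous densities.

Tolstikhin et al. (2017, Theorem 1) had earlier minimized a differentiable $f$-divergence over one component of a mixture. In our notation, their solution is $\max(\lambda^*p_{\bar d}-\alpha p_d,0)/(1-\alpha)$, where $\lambda^*\le1$ solves a normalization equation. This formula implies (2) almost everywhere, so we claim novelty for the proof of (2) and not for the inequality. Our $U$ is their optimal mixture with $\lambda^*$ replaced by $1$. Their result also identifies the minimizer, which the support theorem does not ask for. To reach the support theorem that way, one must solve for $\lambda^*$, show that the candidate is at least as good as every competitor, and rule out other minimizers. By contrast, we compare a given minimizer with one competitor, which need not be optimal.

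Asokan & Seelamantula (2020) analyzed a related objective using Karush–Kuhn–Tucker multipliers. Sinha et al. (2021) and Kong & Chaudhuri (2022) also mixed fixed negative samples into the fake distribution. Their optimality theorems concern real and negative distributions with disjoint supports, whereas Theorem 1 allows overlap.

## 6 CONCLUSIONS

We proved the DSGAN support theorem by moving the mixture toward $p_{\bar d}$ at all points at once. The argument needs only that the loss at each point decreases as the two densities approach each other.

## APPENDIX

## A PROOF OF THEOREM 1

The first part of the proof records the standard form of the cost and its monotonicity. The second part makes the comparison.

For $a,b\ge0$ with $a+b>0$, the derivative of $a\log y+b\log(1-y)$ on $(0,1)$ has the sign of $a-(a+b)y$. The maximum over $[0,1]$ is therefore at $y=a/(a+b)$. Applying this pointwise in (1), and using $\int p_{\bar d}=\int p^*=1$, gives

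$$C(G)=-\log4+\int\varphi(p_{\bar d},p^*)\,dx,\qquad \varphi(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}. \tag{3}$$

**Proposition 1.** *Let $a,b\ge0$. If $b'\ne b$ lies between $a$ and $b$, then $\varphi(a,b')<\varphi(a,b)$.*

*Proof.* The function $\varphi(a,\cdot)$ is continuous on $[0,\infty)$. Its derivative at $b>0$ is $\log\frac{2b}{a+b}$, which has the sign of $b-a$. □

The integral in (3) is finite, because $0=\varphi(a,a)\le\varphi(a,b)\le(a+b)\log2$.

*Proof of Theorem 1.* Put

$$U=\max(p_{\bar d},\alpha p_d),\qquad L=\min(p^*,U).$$

Both functions are continuous, are at least $\alpha p_d$, and lie pointwise between $p_{\bar d}$ and $p^*$. Indeed, at each point either $U=p_{\bar d}$ or $p_{\bar d}<U=\alpha p_d\le p^*$, and $L$ equals $U$ or $p^*$. Since

$$\int L\le\int p^*=1=\int p_{\bar d}\le\int U\le2,$$

some average $r=(1-\lambda)L+\lambda U$ with $\lambda\in[0,1]$ has integral one, and it inherits these three properties. Thus, $(r-\alpha p_d)/(1-\alpha)$ is a continuous density, and $r$ is the mixture of some generator $G'$.

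By Proposition 1, $\varphi(p_{\bar d},r)\le\varphi(p_{\bar d},p^*)$ everywhere. The inequality is strict on the open set $\{p^*>U\}$, because there $r=L=U\ne p^*$. If this set were nonempty, (3) would give $C(G')<C(G)$, contradicting minimality. Hence $p^*\le U$ everywhere, and subtracting $\alpha p_d$ gives (2).

Finally, if $p_g(x)>0$, then (2) forces $p_{\bar d}(x)>\alpha p_d(x)\ge0$. So $x\in\mathrm{Supp}(p_{\bar d})$, and the hypothesis that $\alpha p_d\ge p_{\bar d}$ on $\mathrm{Supp}(p_d)$ gives $x\notin\mathrm{Supp}(p_d)$. □

## B NECESSITY OF THE CONVENTIONS

The following examples are not used in the proof. They show that the conventions in Sec. 2.1 do not weaken the theorem.

**The weight.** If $\alpha=1$, then $C$ does not depend on $G$, so every generator is a minimizer. The choice $p_g=p_d=p_{\bar d}$ satisfies the hypothesis and violates the inclusion.

**The support.** Suppose that supports were the closures of the sets $\{p>0\}$. Let $p_g$ and $p_d$ be the symmetric triangular densities on $[0,2]$ and $[2,4]$, and let $p_{\bar d}=(1-\alpha)p_g+\alpha p_d$. The hypothesis holds on $[2,4]$, and $G$ is a minimizer because $p^*=p_{\bar d}$. Yet the point $2$ lies in the closed supports of both $p_g$ and $p_d$, so the inclusion fails.

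Only boundary points can fail in this way. Under the hypotheses of Theorem 1, the open set $\{p_g>0\}$ misses $\{p_d>0\}$, and therefore also misses its closure.
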